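# Memorization Erases Sliced Mutual Information: A Sharp Transition in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced mutual information (SMI) between hidden features $T$ and labels $Y$ has been observed to fall when a network memorizes noisy labels, and to be small when the generalization gap is large. We prove both statements for wide two-layer ReLU networks with both layers trained to global optimality. The data have a low-dimensional signal and $d$ Gaussian nuisance coordinates, and the sample size lies between $d$ and $d^2$, up to logarithmic factors. There is an explicit critical weight decay $\lambda_c$. Above it, the generalization gap vanishes and $SI(T;Y)$ stays positive. Below it, the network memorizes, the gap stays positive, and $SI(T;Y)$ tends to zero. SMI also anticipates the transition. When the log-odds of the label are affine, SMI at any fixed positive resolution is of order $(1-\lambda_c/\lambda)_+$ at weight decay $\lambda$, although the training and test losses both equal the Bayes loss for every $\lambda>\lambda_c$.

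## 1 INTRODUCTION

One might expect a network that fits its training labels more closely to hold more information about them. Wongso et al. (2023) measured the opposite. They tracked the sliced mutual information (SMI) of Goldfeld and Greenewald (2021), which is the average information about the label in a random one-dimensional projection of a layer. We show that their two main observations come from one phase transition, in a model where a nonlinear network learns its own features.

**On memorization.** In their experiments with noisy labels, SMI fell while the training accuracy approached 100%. Their explanation rests on lower bounds on SMI in terms of margin and intrinsic dimensionality (ID). A decreasing lower bound cannot show that SMI decreases. What is needed is an upper bound for the features that training selects.

**On generalization.** They also found that the SMI of the penultimate layer, computed on the training set, is large when the generalization gap is small. This cannot hold for all networks, since appending neurons with zero outgoing weight changes SMI and leaves the predictor unchanged. Any such relation has to come from optimality.

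**Related work.** The closest theoretical work is that of Montanari and Urbani (2025). Using non-rigorous dynamical mean field theory, they predict that gradient flow "unlearns" features once it starts to overfit. We prove a counterpart for global minimizers and locate its threshold. Imai et al. (2026) study a related loss of alignment in limiting equations for stochastic gradient descent. Erba et al. (2025) obtain sharp asymptotics for regularized networks with quadratic activations, and Bubeck et al. (2020) bound the total weight that two-layer networks need to memorize. Semenenko et al. (2025) show that SMI can decay with dimension for prescribed distributions. To our knowledge, no earlier theorem relates the SMI of a trained layer to memorization or to the generalization gap.

Our proofs use the ground-state formula for spherical spin glasses (Chen and Sen, 2017; Jagannath and Tobasco, 2017) and Lindeberg replacement (Chatterjee, 2005). They also adapt the Hessian ascent of Subag (2021), in a continuous-time form in the spirit of Montanari (2019), and the Fourier method for projections of Kaufman (1968).

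**Contributions.**

1. We bound the SMI of a hidden layer above and below in terms of its weights, uniformly in the width (Theorem 1).
2. Our main result is that SMI collapses at exactly the weight decay where memorization begins (Theorem 2). Hence training SMI determines whether the generalization gap vanishes.
3. For affine log-odds, we find the order of SMI along the regularization path. It decays linearly before either loss shows any overfitting (Theorem 3).

## 2 SMI IN TRAINED NETWORKS

**Overview.** This section specifies the data, the training problem and the information measure.

**Preliminaries.** Information is in nats, $|\cdot|$ is the Euclidean norm, and $G$ is an independent standard normal variable. We write $P$ for the law of $(X,Y)$ and $P_n$ for the empirical law of $n$ independent examples $(x_i,y_i)$. Expectations are written $P\phi$ and $P_n\phi$, and $\|\phi\|_q$ is the $L^q(P)$ norm. Limits are taken as $d\to\infty$. The symbols $\to$, $o(\cdot)$ and $O(\cdot)$ are meant in probability, and "w.h.p." means with probability tending to one. Positive constants $c,C$ never depend on $d$, $n$ or the width.

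### 2.1 Data and Training

**Definition 1.** ***Noisy task:*** *The input is $X=(S,Z)$. The pair $(S,Y)$ has a fixed law on $\mathbb R^r\times\{\pm1\}$ with $|S|\le K$, and $Z\sim\mathcal N(0,I_d)$ is independent of it. The last coordinate of $S$ equals $1$, which provides biases. We assume that $p(s)=P(Y=1\mid S=s)$ extends to a $C^\infty$ function $\mathbb R^r\to(0,1)$, and that $p(S)$ is not constant. The log-odds and the noise level are*
$$f^*=\log\frac{p}{1-p},\qquad \sigma^2=\mathbb E\,[p(S)(1-p(S))].$$

The main example is symmetric label noise of ratio $\eta\in(0,1/2)$ on two classes whose signals have disjoint compact supports. The supports can have any shape, and $\sigma^2=\eta(1-\eta)$. Throughout, we assume
$$d\log^{15}d\le n\le d^2/\log^{15}d. \tag{1}$$

**Definition 2.** ***Trained network:*** *For any width $N>n$, let $T(x)=((w_j\cdot x)_+)_{j\le N}$ and $f=a\cdot T$. Let $\ell(t)=\log(1+e^{-t})$ and $\lambda>0$. A trained network is any global minimizer of*
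$$P_n\ell(Yf)+\lambda R,\qquad R=\tfrac12\big(|a|^2+\|W\|_F^2\big), \tag{2}$$
*where $W$ has rows $w_j$. Its generalization gap is $P\ell(Yf)-P_n\ell(Yf)$.*

By homogeneity, minimizers are *balanced*, meaning $|a_j|=|w_j|$. We consider only balanced networks, so $R=|a|^2=\|W\|_F^2$. Write $w_j=(u_j,v_j)$, where $u_j$ acts on $S$ and $v_j$ acts on $Z$, and let $U$ have rows $u_j$. We call $\|U\|_F^2/R$ the *alignment* of the layer.

### 2.2 Definition of SMI

**Definition 3.** ***SMI at resolution $\tau$:*** *Let $(X,Y)\sim Q$, and let $\Theta$ be independent and uniform on $\mathbb S^{N-1}$. For $\tau\ge0$,*
$$SI^Q_\tau(T;Y)=I\Big(\Theta\cdot T(X)+\tau\sqrt{\operatorname{tr}\operatorname{Cov}_Q(T)/N}\;G\,;\ Y\ \Big|\ \Theta\Big).$$

**Remark 1.** ***(Resolution)*** The square root is the root-mean-square spread of a slice, so the definition is scale invariant. The usual SMI is $SI^P_0$. On a finite sample with distinct features, $SI_0^{P_n}$ always equals the empirical label entropy. A positive resolution is therefore needed on the training set.

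## 3 CONNECTION TO NORM AND ALIGNMENT

**Overview.** We reduce SMI to two properties of the weights. The bounds hold for all networks at once, so they apply to features learned from the sample (see Appendix A.2 for the proof).

**Theorem 1.** ***(Two-sided bound)*** *Fix $\tau>0$. W.h.p., every nonzero balanced network of width $N>n$ satisfies, for both $Q=P$ and $Q=P_n$,*
$$\frac{c\,\operatorname{Cov}_Q(f,Y)^2}{(1+\tau^2)R^2}\ \le\ SI_\tau^Q(T;Y)\ \le\ C(1+\tau^{-2})\frac{\|U\|_F^2}{R}+o(1). \tag{3}$$
*The term $o(1)$ is uniform over networks. The lower bound also holds for $\tau=0$.*

**Remark 2.** ***(SMI and Margin)*** A network with $y_if(x_i)\ge1$ for all $i$ has normalized margin at least $1/R$. The lower bound thus says that a large margin forces a large SMI. The upper bound says that fitting the training labels through nuisance coordinates contributes nothing to SMI, however good the fit is.

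## 4 MEMORIZATION AND GENERALIZATION

**Overview.** We now determine the SMI of trained networks. The critical weight decay is
$$\lambda_c=\kappa\,\sigma\sqrt{d/n},\qquad \kappa=\frac1{\sqrt{2\pi}}\int_0^1(1-q^2)^{-1/4}\,dq\approx0.478. \tag{4}$$
In this section $\lambda\to0$ and $\lambda/\lambda_c\to\alpha\in[0,\infty]$. The proofs are in Appendices A.5–A.7.

### 4.1 The Transition

**Theorem 2.** ***(Memorization erases SMI)*** *Every sequence of trained networks has the following properties.*

*(a) If $\alpha>1$, the training and test losses both converge to the Bayes loss $H(Y|X)$. For every $\tau\ge0$ and $Q\in\{P,P_n\}$, w.h.p.*
$$SI^Q_\tau(T;Y)\ge c_\tau(1-1/\alpha)^2,$$
*where $c_\tau>0$ does not depend on $\alpha$.*

*(b) If $\alpha<1$, the training loss converges to a limit strictly below $H(Y|X)$. The alignment tends to zero, and*
$$SI^P_0(T;Y)\to0,\qquad SI^{P_n}_\tau(T;Y)\to0\quad\text{for every }\tau>0.$$

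The test loss is never below $H(Y|X)$, so we obtain a criterion that uses only the training set.

**Corollary 2.1.** ***(SMI and Generalization)*** *Let $\alpha\ne1$ and $\tau>0$. The generalization gap tends to zero if and only if $SI_\tau^{P_n}(T;Y)$ stays bounded away from zero.*

**Remark 3.** ***(SMI, Label Noise and ID)*** Under symmetric label noise, the threshold is $\eta(1-\eta)d=\lambda^2n/\kappa^2$. Raising either the noise ratio or the nuisance dimension past it destroys SMI. For $0<\alpha<1$, the proof shows that a typical clean training label receives probability $1-\alpha\eta$, and a typical flipped label receives $1-\alpha(1-\eta)$. So SMI is lost even when $\alpha$ is close to $1$ and the flipped labels are still misclassified.

**Remark 4.** ***(Vanishing Weight Decay)*** The case $\alpha=0$ allows $\lambda$ to be arbitrarily small, which is the maximum-margin regime (Wei et al., 2019). There, every fixed noise ratio $\eta>0$ drives SMI to zero.

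### 4.2 SMI Before Memorization

The losses cannot distinguish between different values of $\alpha>1$, but SMI can.

**Theorem 3.** ***(Linear decay)*** *Suppose that $f^*(s)=u_*\cdot s$ on the support of $S$, and fix $\tau>0$. There are $c_\tau,C_\tau>0$ such that, for every $\alpha>1$ and $Q\in\{P,P_n\}$, w.h.p.*
$$c_\tau(1-1/\alpha)\le SI_\tau^Q(T;Y)\le C_\tau(1-1/\alpha).$$

This covers logistic models. It also covers symmetric label noise on finitely many affinely independent signal values.

**Remark 5.** ***(Mechanism)*** Weight decay charges $\lambda|w|$ per unit of outgoing weight on a neuron $w=(u,v)$. By correlating with the label noise, the nonlinear part of the neuron can earn back at most $\lambda_c|v|$, and this is attained at $u=0$. Label noise therefore subsidizes nuisance weights. As $\lambda$ approaches $\lambda_c$, the cheapest way to compute an affine signal is to spread it thinly over neurons that mostly read noise. The predictor stays the same while the representation degrades. Below $\lambda_c$, such neurons are profitable by themselves and take over the layer.

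## 5 REFLECTIONS

**Summary of Contributions:** For wide two-layer networks, the onset of memorization, the opening of the generalization gap and the disappearance of SMI occur at the same point. This gives a rigorous account, in one model, of the measurements of Wongso et al. (2023).

**SMI and $\mathcal V$-Information:** On both sides of the transition, the readout $a$ has training loss at most $H(Y|X)+o(1)$. The training $\mathcal V$-information for linear readouts (Xu et al., 2020) therefore stays above $I(X;Y)-o(1)$. The collapse is visible only because SMI averages over directions.

**Scope:** The results concern global minimizers with one hidden layer, Gaussian nuisance coordinates and sample sizes in (1). They do not cover the critical point $\alpha=1$, training trajectories, or nearest-neighbour estimators of SMI. Whether deeper layers obey a similar law is left open.

# SUPPLEMENTARY MATERIAL

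Appendix A.1 lists known tools, and A.2 proves Theorem 1. Appendices A.3 and A.4 establish the two sides of the subsidy in Remark 5. Appendices A.5 and A.6 prove Theorem 2, and A.7 proves Theorem 3.

## A ON THE THEORY

### A.1 Tools

We use Gaussian concentration, the Slepian and Sudakov–Fernique inequalities, Dudley's bound and standard Gaussian matrix estimates (Vershynin, 2018), along with three further facts.

**(T1) Representation.** Let $\mathcal K\subset\mathbb R^n$ be the convex hull of the vectors $\pm((w\cdot x_i)_+)_{i\le n}$ with $|w|\le1$. By Carathéodory's theorem, each vector in $t\mathcal K$ is the training output of a network of width $n+1$ with $R\le t$.

If $\phi$ is $C^\infty$, then $(\phi(s_i))_i\in C_\phi\mathcal K$. To see this, cut $\phi$ off smoothly and apply Fourier inversion. On a bounded set, a wave of frequency $\omega$ is a ReLU mixture of total weight $O(1+|\omega|^2)$ (cf. Klusowski and Barron, 2018).

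**(T2) Uniform laws.** Since $n/d\to\infty$, we have $\|(P_n-P)XX^\top\|_{\rm op}\to0$. For a fixed Lipschitz $\phi$ and fixed $M$, Dudley's bound gives
$$\sup_{|w_1|,\dots,|w_M|\le1}|(P_n-P)\phi(Y,w_1\cdot X,\dots,w_M\cdot X)|\to0.$$
If $\phi(s,y,t)$ is 1-Lipschitz in $t$ and bounded at $t=0$, Rademacher contraction gives
$$\sup_{R\le R_0}|(P_n-P)\phi(S,Y,f)|=O\big((1+R_0)\sqrt{d/n}\big).$$
The logistic and hinge test losses are at least $c\|f\|_1$, because $p$ is bounded away from $0$ and $1$. Hence, if $R=O(\sqrt{n/d})$ and either training loss is $O(1)$, then $\|f\|_1=O(1)$.

**(T3) Ground-state formula** (Chen and Sen, 2017, Theorem 1; Jagannath and Tobasco, 2017, equation (1.2.3)). Let $\xi(q)=\sum_{j=2}^D\gamma_jq^j$ with $\gamma_j\ge0$. The centered Gaussian process $\mathcal G$ on $\mathbb S^{d-1}$ with covariance $\xi(e\cdot e')$ satisfies
$$\frac{\mathbb E\max\mathcal G}{\sqrt d}\to\inf_\phi\ \frac12\int_0^1\Big(\xi''\phi+\frac1\phi\Big)dq,$$
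where $\phi\ge0$ ranges over continuous, concave, nonincreasing functions.

### A.2 Proof of Theorem 1

Write $\Theta=g/|g|$ with $g\sim\mathcal N(0,I_N)$, and let $\Sigma=\operatorname{Cov}_Q(T)$. After rescaling, the slice is
$$V=g\cdot T+\tau|g|\sqrt{\operatorname{tr}\Sigma/N}\,G.$$

*Lower bound.* For fixed $g$, the Pinsker and Cauchy–Schwarz inequalities give
$$I(V;Y)\ge\tfrac12\operatorname{Var}(\mathbb E[Y|V])\ge\frac{\operatorname{Cov}(V,Y)^2}{2\operatorname{Var}V}.$$
Average over $g$ using $\mathbb E[A^2/B]\ge(\mathbb E|A|)^2/\mathbb EB$. This yields
$$SI_\tau^Q\ge\frac{|\operatorname{Cov}_Q(T,Y)|^2}{\pi(1+\tau^2)\operatorname{tr}\Sigma}.$$
Now use $\operatorname{Cov}_Q(f,Y)^2\le R|\operatorname{Cov}_Q(T,Y)|^2$, and $\operatorname{tr}\Sigma\le CR$ from (T2).

*Upper bound.* Rescale so that $R=1$. Let $\nu$ be the probability measure with mass $|w_j|^2$ at $w_j/|w_j|$. Then
$$|T(x)-T(x')|^2=\int\big((w\cdot x)_+-(w\cdot x')_+\big)^2d\nu(w). \tag{5}$$
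For $\varsigma>0$, put $V_\varsigma=g\cdot T+\varsigma G$ and $I^Q(\varsigma)=\mathbb E_gI(V_\varsigma;Y)$. Under $P$ we have $I(V_\varsigma;Y)\le I(V_\varsigma;S|Z)$. Comparison with the Gaussian centered at $g\cdot T(0,Z)$ gives
$$I^P(\varsigma)\le\frac{\mathbb E|T(S,Z)-T(0,Z)|^2}{2\varsigma^2}\le\frac{K^2\|U\|_F^2}{2\varsigma^2}. \tag{6}$$

We next show that $I^{P_n}(\varsigma)-I^P(\varsigma)\to0$ uniformly over networks. For fixed $\omega$ and $y_0$,
$$\mathbb E_g\big|(P_n-P)[1_{Y=y_0}e^{i\omega g\cdot T}]\big|^2=\iint1_{y=y'=y_0}\,e^{-\omega^2|T(x)-T(x')|^2/2}\,d(P_n-P)^{\otimes2}. \tag{7}$$
Clip the activations in (5) at a level $L$. The squared clipping error is at most $(w\cdot x)^2-\min\{(w\cdot x)^2,L^2\}$. By (T2), its mean under either law is at most $\epsilon_L+o(1)$, uniformly in $w$, where $\epsilon_L\to0$ as $L\to\infty$.

Then replace $\nu$ by the empirical law of $M$ independent draws. This changes the clipped integral by at most $L^2/\sqrt M$ in mean. The two changes move (7) by at most $C\omega^2(\sqrt{\epsilon_L}+L^2/\sqrt M)+o(1)$.

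The result is the left side of (7) for a clipped layer of width $M$. It tends to zero uniformly over the draws, by (T2) and dominated convergence in $g$. Hence (7) tends to zero uniformly over networks.

By Plancherel's theorem, the two densities of $(V_\varsigma,Y)$ approach each other in $L^2$, in mean over $g$. They also do so in $L^1$, since $V_\varsigma$ has a bounded second moment. For binary $Y$, mutual information is uniformly continuous in total variation. This proves the claim.

Finally, the upper bound in (3) is trivial if $\|U\|_F^2>1/2$. Otherwise $\nu\{|v|\ge1/2\}\ge1/3$. Each such neuron has variance at least $c$ under $P$, and also under $P_n$ by clipping and (T2). So $\operatorname{tr}\Sigma\ge c$. Outside a set of $g$ of probability $o(1)$, the noise in $V$ is then at least $c\tau$. More noise can only reduce information, so $SI_\tau^Q\le I^Q(c\tau)+o(1)$. Now apply (6). □

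### A.3 How Much Noise a Neuron Can Fit

Fix a bounded nonzero function $h=h(S,Y)$ with $\mathbb E[h|S]=0$. Remove from a neuron the part that is affine in $z$:
$$\psi_w(x)=(w\cdot x)_+-\mathbb E[(w\cdot X)_+|S=s]-\mathbb E[(w\cdot X)_+Z|S=s]\cdot z.$$
Define
$$\mathcal H(w)=\sqrt{n/d}\;P_n(h\psi_w),\qquad \operatorname{lin}(f)=\sup_{|e|=1}\mathbb E\big|\mathbb E[f(X)\,e\cdot Z\mid S]\big|.$$
We will use the bounds
$$\operatorname{lin}(f)\le\|f-f^*\|_2,\qquad \operatorname{lin}(f)\le C(1+\|f\|_1)\sqrt{\log(2+R)}. \tag{8}$$
The first is Cauchy–Schwarz. For the second, split at $|e\cdot Z|=\sqrt{8\log(2+R)}$ and use $\|f\|_2\le CR$.

**Lemma 1.** *For each fixed $\delta\in(0,1)$, the following hold w.h.p.*

*(i) $|\mathcal H(w)-\mathcal H(w')|\le C\delta\sqrt{\log(3/\delta)}$ for all unit vectors with $|w-w'|\le\delta$.*

*(ii) $|\mathcal H(u,v)|\le\kappa\|h\|_2|v|+\delta$ for all unit vectors $(u,v)$.*

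*(iii) Every balanced network satisfies*
$$\Big|\sqrt{n/d}\,P_n(hf)-\sum_ja_j\mathcal H(w_j)\Big|\le\delta R+C_\delta\operatorname{lin}(f).$$

*Proof.* (i) Condition on all $(s_i,y_i)$. The increment $\psi_w(x_i)-\psi_{w'}(x_i)$ is centered, with sub-Gaussian norm at most $C|w-w'|$. The claim is Dudley's tail bound.

(ii) By (i), it suffices to fix $u$ and $\rho=|v|>0$ and to maximize over $e=v/\rho$. We bound the maximum of $\mathcal H$; the minimum follows on replacing $h$ by $-h$. Keep the conditioning, and put $A_i(e)=h(s_i,y_i)\psi_{(u,\rho e)}(x_i)$.

Take an $\epsilon$-net of $\mathbb S^{d-1}$ of size at most $(3/\epsilon)^d$, and let $\beta=L\sqrt{d/n}$. The maximum of $\sum_iA_i$ on the net is within $\sqrt{nd}\log(3/\epsilon)/L$ of
$$\beta^{-1}\log\sum_e\exp\Big(\beta\sum_iA_i(e)\Big).$$
Replace the $A_i$, one at a time, by Gaussian processes with the same covariance. Let $\langle\cdot\rangle$ be the Gibbs average formed from the other terms. At $t=0$, the first two derivatives of $\log\langle \exp(tA_i)\rangle$ have means determined by the covariance. The third derivative is bounded in absolute value by
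$$8\langle|A_i|^3\exp(tA_i)\rangle\langle \exp(-tA_i)\rangle,$$
whose mean is bounded for $|t|\le1$ by sub-Gaussianity. The total error is therefore $Cn\beta^2=o(\sqrt{nd})$. Let $L\to\infty$ and then $\epsilon\to0$, using Dudley's bound for the net error. It remains to bound the expected maximum of the Gaussian process.

Its covariance is $n\xi_n(e\cdot e')$. The Hermite expansion gives $\xi_n(q)=\sum_{j\ge2}\gamma_{n,j}q^j$, with $\gamma_{n,j}\ge0$ and $\sum_jj\gamma_{n,j}\le P_nh^2$. The second derivative of a ReLU is a point mass, so Gaussian integration by parts gives, for $0\le q<1$,
$$\xi_n''(q)=\frac{\rho^2P_n\big[h^2\exp\big(-(u\cdot S/\rho)^2/(1+q)\big)\big]}{2\pi\sqrt{1-q^2}}\le\frac{\rho^2P_nh^2}{2\pi\sqrt{1-q^2}}. \tag{9}$$
By the law of large numbers, the coefficients and the tails $\sum_{j>D}j\gamma_{n,j}$ converge to their population values. By Sudakov–Fernique, degrees above $D$ contribute at most $(nd\sum_{j>D}j\gamma_{n,j})^{1/2}$. This is an arbitrarily small multiple of $\sqrt{nd}$ for large $D$.

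Apply (T3) to the remaining degrees with the concave function
$$\phi(q)=\sqrt{2\pi}\,(1-q^2)^{1/4}/(\rho\|h\|_2).$$
By (9), the expected maximum is at most $(\kappa\rho\|h\|_2+o(1))\sqrt{nd}$. Finally, $\max_e\mathcal H$ is $C/\sqrt d$-Lipschitz in $(z_i)_i$, so it concentrates.

(iii) For a unit vector $w=(u,\rho e)$, the removed part is $c_0(s)+c_1(s)\,e\cdot z$, where $c_k(s)=\mathbb E[(u\cdot s+\rho G)_+G^k]$. Both coefficients are bounded and Lipschitz in $(s,u,\rho)$.

Hoeffding's inequality and a $1/n$-net in $(u,\rho)$ give $\sup|P_n(hc_0)|=O(\sqrt{\log n/n})$, which is negligible.

Partition the support of $S$ into finitely many cells of diameter at most $\epsilon$, discarding null cells. Let $\bar c_1$ be the conditional mean of $c_1$ on each cell. Given all $(s_i,y_i)$, the vector $P_n[h(c_1-\bar c_1)Z]$ is Gaussian. The same net shows that its norm is at most $C\epsilon\sqrt{d/n}$ uniformly. For small $\epsilon$, these terms are covered by $\delta R$.

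On a cell $B$, the remaining terms sum over the neurons to $\mathbb E[fZ|S\in B]\cdot z$. This coefficient has norm at most $\operatorname{lin}(f)/P(B)$. Also $|P_n[h1_BZ]|\le C\sqrt{d/n}$ w.h.p. Summing over cells proves (iii). □

Put $\lambda_h=\kappa\|h\|_2\sqrt{d/n}$. Since $\sum_j|w_j||v_j|\le R-\frac12\|U\|_F^2$, Lemma 1 gives, for every fixed $\delta$ and w.h.p.,
$$P_n(hf)\le\lambda_h\big(R-\tfrac12\|U\|_F^2\big)+\sqrt{d/n}\,\big(\delta R+C_\delta\operatorname{lin}(f)\big). \tag{10}$$

### A.4 Neurons That Attain the Bound

For $b\in\mathbb R^n$, call an index set $A$ *flat* if the restriction $b_A$ satisfies $\max_{i\in A}b_i^2\le|b_A|^2/(d\log d)$. Let $\Psi_t(x)=\mathbb E(x+\sqrt{1-t}\,G)_+$. Then $\Psi_t''$ is the $\mathcal N(0,1-t)$ density.

**Lemma 2.** *Fix $\delta>0$ and $u\in\mathbb R^r$. W.h.p., for every $b$ and every flat $A$, there is a random vector $\mathsf v\in\mathbb R^d$ with $\mathbb E|\mathsf v|^2=1$ such that*
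$$\Delta_i=\mathbb E_{\mathsf v}(u\cdot s_i+\mathsf v\cdot z_i)_+-\Psi_0(u\cdot s_i)$$
*satisfies $|\Delta|\le C_\delta\sqrt d$ and*
$$b\cdot\Delta\ge\sqrt d\,\Big[\big(\kappa e^{-K^2|u|^2/2}-\delta\big)|b_A|-\frac{C_\delta|b|}{\log^7d}\Big]. \tag{11}$$

*Proof.* Let $M(b)=\sum_ib_i(z_iz_i^\top-I)$ and $k=\lceil\gamma d\rceil$, where $\gamma>0$ will depend on $\delta$. Let $\Lambda(b)$ be the mean of the top $k$ eigenvalues of $M(b)$. Equivalently, $\Lambda(b)=\max_\Pi\operatorname{tr}(\Pi M(b))/k$ over orthogonal projections of rank $k$. For deterministic $b$, put $\bar\Lambda(b)=\mathbb E\Lambda(b)$. Jensen's inequality and $\mathbb E\|M(b)\|_F^2=(d^2+d)|b|^2$ give
$$0\le\bar\Lambda(b_A)\le\bar\Lambda(b)\le C_\gamma\sqrt d\,|b|.$$

*Step 1: uniformity in $b$.* Fix a unit vector $b$. On the convex set $\{\max_i|z_i|\le2\sqrt d\}$, the function $\Lambda(b)$ is $4\sqrt d/k$-Lipschitz in $(z_i)_i$. Composing with the projection onto this set changes its mean by an exponentially small amount. For the composed function, a deviation $t$ has probability at most $2e^{-c\gamma^2dt^2}$.

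Take $t=C_\gamma\sqrt{n\log d/d}$ and a union bound over a $d^{-3}$-net of unit vectors $b$. On the convex set, $\Lambda$ is $5d^2$-Lipschitz in $b$. By (1), w.h.p. for all $b$ and $\Pi$,
$$|\Lambda(b)-\bar\Lambda(b)|\le\frac{C_\gamma\sqrt d\,|b|}{\log^7d},\qquad\frac{|\operatorname{tr}(\Pi M(b))|}{k}\le C_\gamma\sqrt d\,|b|. \tag{12}$$

*Step 2: the spectral edge.* We claim that, for small $\gamma$ and large $d$,
$$\bar\Lambda(b)\ge(2-\delta)\sqrt d\,|b|\quad\text{along any sequence with}\quad d\max_ib_i^2/|b|^2\to0. \tag{13}$$
This follows from a weighted form of the semicircle law of Bai and Yin (1988), which we verify.

Let $|b|=1$ and $\beta_i=b_i/\sqrt d$. Fix $\zeta$ with positive imaginary part. Put $\mathcal R=(M(b)/\sqrt d-\zeta)^{-1}$ and $m=\operatorname{tr}\mathcal R/d$. Let $\mathcal R_i$ be the resolvent with $\beta_iz_iz_i^\top$ removed, and let $q_i=z_i^\top\mathcal R_iz_i$. The resolvent identity gives
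$$z_i^\top\mathcal Rz_i=q_i-\beta_iq_i^2+O(\beta_i^2|z_i|^6),\qquad \operatorname{tr}\mathcal R_i-\operatorname{tr}\mathcal R=O(|\beta_i||z_i|^2).$$
Since $\mathcal R_i$ is independent of $z_i$, we have $\mathbb Eq_i=\mathbb E\operatorname{tr}\mathcal R_i$ and $\mathbb Eq_i^2=d^2\mathbb Em^2+O(d)$. Using $\sum_i\beta_i^2=1/d$,
$$1+\zeta\,\mathbb Em=\frac1d\sum_i\beta_i\,\mathbb E[z_i^\top\mathcal Rz_i-\operatorname{tr}\mathcal R]=-\mathbb Em^2+O\big(d^{-1}+d\max_i|\beta_i|\big).$$
The Efron–Stein inequality gives $\operatorname{Var}m\le C/d$. So $m$ converges to the Stieltjes transform of the semicircle law on $[-2,2]$. Choose $\gamma$ smaller than the semicircle mass of $[2-\delta/2,2]$. Since $\mathbb E\Lambda(b)^2\le C_\gamma d$, we obtain (13).

*Step 3: the ascent.* Fix data satisfying (12), for which the matrix with rows $z_i$ has operator norm at most $2\sqrt n$. Let $B_t$ be a Brownian motion in $\mathbb R^d$, and define
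$$\mathsf v_0=0,\qquad d\mathsf v_t=k^{-1/2}\Pi_t\,dB_t,\qquad b^t_i=b_i\Psi_t''(u\cdot s_i+\mathsf v_t\cdot z_i).$$
Here $\Pi_t$ projects onto the top $k$ eigenvectors of $M(b^{t'})$, where $t'$ is the last point before $t$ on a fine time grid. Put $\mathsf v=\mathsf v_1$, so that $\mathbb E|\mathsf v|^2=1$. Since $\partial_t\Psi_t=-\Psi_t''/2$, Itô's formula gives
$$\Delta_i=\frac12\int_0^1\mathbb E\Big[\Psi_t''(u\cdot s_i+\mathsf v_t\cdot z_i)\Big(\frac{|\Pi_tz_i|^2}{k}-1\Big)\Big]dt.$$
Pair this with an arbitrary unit vector, and use (12) and $\Psi''_t\le(1-t)^{-1/2}$. This proves $|\Delta|\le C_\gamma\sqrt d$.

By (12), we also have $\operatorname{tr}(\Pi_tM(b^t))/k\ge\Lambda(b^t)-C_\gamma\sqrt d\,|b^t-b^{t'}|$. The expected integral of the last term vanishes as the grid is refined, by dominated convergence and $\mathbb E|\mathsf v_t-\mathsf v_{t'}|^2=t-t'$. For a fine enough grid,
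$$b\cdot\Delta\ge\frac12\int_0^1\mathbb E\,\bar\Lambda(b_A^t)\,dt-\frac{C_\gamma\sqrt d\,|b|}{\log^7d}. \tag{14}$$

*Step 4: the norm of $b^t_A$.* Assume $b_A\ne0$ and fix $t<1$. Put $\pi_i=1_{i\in A}b_i^2/|b_A|^2$, so that $\sum_i\pi_i^2\le1/(d\log d)$. For $\theta\le t$, let $\phi_\theta(x)=\mathbb E\,\Psi_t''(x+\sqrt{t-\theta}\,G)^2$. Its derivatives are bounded.

Apply Itô's formula to $\sum_i\pi_i\phi_\theta(u\cdot s_i+\mathsf v_\theta\cdot z_i)$. By (12), the drift is at most $C(d\sum_i\pi_i^2)^{1/2}=o(1)$. The martingale has variance at most $C(n/k)\sum_i\pi_i^2=o(1)$. Hence, in probability and uniformly in $b$ and $A$,
$$\frac{|b_A^t|^2}{|b_A|^2}=\sum_i\pi_i\frac{e^{-(u\cdot s_i)^2/(1+t)}}{2\pi\sqrt{1-t^2}}+o(1)\ge\frac{e^{-K^2|u|^2}}{2\pi\sqrt{1-t^2}}-o(1).$$
In particular, (13) applies to $b_A^t$. Insert it in (14) and use Fatou's lemma. The resulting integral is the one in (4), which proves (11). □

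**Lemma 3.** *If $h(S,Y)$ is bounded, then $(h(s_i,y_i))_i\in t\mathcal K$ for some $t=(\|h\|_2/\kappa+o(1))\sqrt{n/d}$.*

*Proof.* The support function of $\mathcal K$ is $\|b\|_*=\max_{|w|\le1}|\sum_ib_i(w\cdot x_i)_+|$. By duality, it suffices to show that every $b$ with $\|b\|_*\le\sqrt d$ satisfies
$$\sum_ib_ih(s_i,y_i)\le(\|h\|_2/\kappa+o(1))\sqrt n.$$
Apply Lemma 2 with $u=0$ to $b$ and to $-b$, and subtract the two mixtures. The terms $\Psi_0(0)$ cancel. For every flat $A$ we get
$$(\kappa-\delta)|b_A|\le1+C_\delta|b|/\log^7d. \tag{15}$$

*Large coordinates.* Let $B$ index the $k_0=\lfloor d/\log^2d\rfloor$ largest values of $|b_i|$. We claim that $|b_B|\le3\log d$. W.h.p., the Gram matrix of any $2k_0$ of the vectors $z_i/\sqrt d$ is within $0.1$ of the identity in operator norm, because $k_0\log n=o(d)$.

Changing the sign of $b$ if needed, the positive entries $B_+$ of $B$ satisfy $|b_{B_+}|\ge|b_B|/\sqrt2$. Put $\hat b=b_{B_+}/|b_{B_+}|$ and $v=\sum_i\hat b_iz_i/\sqrt d$. Then $v\cdot z_i=\sqrt d(\hat b_i+\epsilon_i)$, where $\epsilon$ has norm at most $0.1$ on any $k_0$ coordinates.

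Consider the neuron $(v\cdot z-0.2\sqrt{d/k_0})_+$. Its weight norm is at most $\log d$, and it is active on fewer than $k_0$ examples outside $B_+$. Its inner product with $b$ is therefore at least
$$\sqrt d\,(0.7|b_{B_+}|-0.1|b_B|)\ge\sqrt d\,|b_B|/3.$$
This proves the claim.

*A crude bound.* Let $A=\{i:|b_i|\le|b|/(2\sqrt{d\log d})\}$. If $|b_A|\ge|b|/2$, then $A$ is flat, and (15) gives $|b|\le C$. Otherwise $|b|\le2|b_{A^c}|$. The set $A^c$ has at most $4d\log d$ elements, so the claim gives $|b|\le C\log^{5/2}d$. In both cases $|b|\le\log^3d$.

*The sharp bound.* Now let $A=\{i:|b_i|\le1/\sqrt{d\log d}\}$. Either $|b_A|<1$ or $A$ is flat. So (15) gives $|b_A|\le1/\kappa+o(1)$. Moreover, by (1),
$$\sum_{i\notin A}|b_i|\le\sqrt{d\log d}\,|b|^2=o(\sqrt n).$$
Apply Cauchy–Schwarz on $A$ and the boundedness of $h$ on $A^c$. □

### A.5 Proof of Theorem 2

We prove everything here except $SI^P_0\to0$, which is treated in Appendix A.6. Let $J$ be the minimum of (2).

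Suppose that $F=F(S,Y)$ is bounded and that $h=Y/(1+e^{YF})$ satisfies $\mathbb E[h|S]=0$. By convexity,
$$\ell(Yf)=\ell(YF)-h(f-F)+D,\qquad D\ge c\min\{|f-F|,|f-F|^2\}.$$
Combining this with (10), a trained network satisfies
$$\begin{aligned}P_nD+(\lambda-\lambda_h)R+\tfrac12\lambda_h\|U\|_F^2\le{}&J-P_n\ell(YF)-P_n(hF)\\&+\sqrt{d/n}\,\big(\delta R+C_\delta\operatorname{lin}(f)\big).\end{aligned} \tag{16}$$
Note also that $J\le\log2$. So if $\alpha>0$, then $R=O(\sqrt{n/d})$, and $\|f\|_1=O(1)$ by (T2).

**Case $\alpha>1$.** Take $F=f^*$. Then $h=h_0:=1_{Y=1}-p(S)$, $\lambda_h=\lambda_c$ and $P_n(hF)=O(n^{-1/2})=o(\lambda)$. By (T1), $J\le P_n\ell(Yf^*)+\lambda R_*$ for a constant $R_*$.

Divide (16) by $\lambda$, take $\delta$ small and use the second bound in (8). This gives $R=O(\sqrt{\log(2+R)})$, so $R=O(1)$ and $P_nD\to0$.

Thus $P_n|f-f^*|\to0$, and $\|f-f^*\|_1\to0$ by (T2). Both losses therefore converge to $H(Y|X)$. Since $\|f\|_4=O(1)$, we also have $\|f-f^*\|_2\to0$, and so $\operatorname{lin}(f)\to0$. Returning to (16),
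$$\Big(1-\frac1\alpha\Big)R+\frac{\|U\|_F^2}{2\alpha}\le\frac{J-P_n\ell(Yf^*)}{\lambda}+o(1)\le R_*+o(1). \tag{17}$$
Finally, $\operatorname{Cov}_Q(f,Y)\to\operatorname{Cov}_P(f^*,Y)$. This limit is positive, because $f^*$ is a strictly increasing function of the nonconstant variable $p(S)$. The lower bound of Theorem 1 now proves (a).

**Case $0<\alpha<1$.** For $\chi>0$, let $\mu=\mu(s)\in(0,1)$ solve
$$\log\frac{1-\mu(1-p)}{\mu(1-p)}+\log\frac{1-\mu p}{\mu p}=\chi\mu.$$
The left side decreases from $\infty$ to $0$ with negative derivative. So the root is unique and smooth in $s$, and it decreases continuously from $1$ to $0$ as $\chi$ grows.

Let $F(s,1)$ be the first logarithm, and let $F(s,-1)$ be minus the second. Then $h=\mu h_0$, so $\mathbb E[h|S]=0$. The equation for $\mu$ says that $F-\chi h$ is a smooth function of $s$ alone. Choose $\chi$ so that $\|h\|_2=\alpha\sigma$, which gives $\lambda_h/\lambda\to1$. Under symmetric label noise this means $\mu=\alpha$.

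By (T1) and Lemma 3, the training values of $F$ can be realized with $R\le(\chi\|h\|_2/\kappa+o(1))\sqrt{n/d}$. Hence
$$J\le P\ell(YF)+\chi\|h\|_2^2+o(1).$$
Also $P_n(hF)\to\chi\|h\|_2^2$, and $\sqrt{d/n}\operatorname{lin}(f)\to0$ by (8). So (16) gives $P_nD\to0$ and $\lambda\|U\|_F^2\to0$. It also shows that the upper bound on $J$ is attained in the limit.

It follows that $P_n|f-F|\to0$, that the training loss converges to $P\ell(YF)$, and that $\lambda R\to\chi\|h\|_2^2$. Since $\mu<1$, we have $YF>Yf^*$, so the limiting loss is below $H(Y|X)$. We have shown
$$R\asymp\sqrt{n/d},\qquad\|f\|_1=O(1),\qquad\|U\|_F^2=o(R),\qquad P_n(hf)=(1+o(1))\lambda_hR. \tag{18}$$

**Case $\alpha=0$.** Since $Y=(2p-1)+2h_0$, (T1) and Lemma 3 realize the labels exactly with $\lambda_cR\le2\sigma^2+o(1)$. Multiply that function by $L=\log(\lambda_c/\lambda)$, which tends to infinity. This gives
$$J\le e^{-L}\big(1+(2\sigma^2+o(1))L\big).$$
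So the training loss is $O(Le^{-L})\to0$.

Now divide all trained weights by $\sqrt L$, which changes neither SMI nor alignment, and keep the names $f$ and $R$. Then $\lambda_cR\le2\sigma^2+o(1)$. The pointwise bound
$$(1-t)_+\le\delta+Ce^{(1-\delta)L}\ell(Lt)$$
shows that $P_n(1-Yf)_+\to0$. Thus $\|f\|_1=O(1)$ by (T2), and
$$P_n(h_0f)=P_n(|h_0|Yf)\ge P_n|h_0|-o(1)=2\sigma^2-o(1).$$
Comparison with (10) gives (18) with $h=h_0$.

In both cases with $\alpha<1$, the alignment tends to zero. Theorem 1 then gives $SI_\tau^{P_n}\to0$ for every $\tau>0$. □

### A.6 Completion of Theorem 2: SMI Without Smoothing

Vanishing alignment alone is not enough here, since a weak signal could survive in the fine structure of a slice. We rule this out using (18).

Let $\tilde T=T/\sqrt R$, and let $\nu$ be its neuron measure as in (5). Attach to each atom the sign $\varepsilon$ of its outgoing weight, and write $e=v/|v|$. Then $f/R=\int\varepsilon\,(w\cdot x)_+d\nu$ and $\int|u|^2d\nu\to0$. In particular, $w$ is within $o(1)$ of $(0,e)$ outside a set of mass $o(1)$.

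*Step 1: the neurons do not cluster.* By (18), (8) and Lemma 1(iii), $\int\varepsilon\mathcal H\,d\nu\to\kappa\|h\|_2$. By parts (i) and (ii) of that lemma, $\varepsilon\mathcal H(0,e)\ge\kappa\|h\|_2/2$ outside a set of mass $o(1)$.

The function $\mathcal H(0,e)$ is even in $e$, because $\psi_{(0,e)}=|e\cdot z|/2-1/\sqrt{2\pi}$. By part (i), there is therefore a fixed $\gamma\in(0,1/2)$ such that non-exceptional neurons of opposite signs satisfy $|e\cdot e'|\le1-2\gamma$.

Next, $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}=o(R)$. So $\int\varepsilon\,(e\cdot Z)_+d\nu\to0$ in $L^2$. Every even Hermite coefficient of the ReLU is nonzero. Hence $\iint\varepsilon\varepsilon'(e\cdot e')^jd\nu\,d\nu\to0$ for each even $j$, and
$$\iint(e\cdot e')^jd\nu\,d\nu\le2(1-2\gamma)^j+o(1).$$
Apply Markov's inequality and let $j\to\infty$. We obtain
$$\nu^{\otimes2}\{|e\cdot e'|>1-\gamma\}\to0. \tag{19}$$

*Step 2: features are rarely close.* Fix $\delta>0$, and draw $M$ neurons from $\nu$. By (19) and Slepian's inequality, the probability that $w\cdot X<1$ for all of them is at most
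$$\Pr\Big(\sqrt{1-\gamma}\,G_0+\sqrt\gamma\max_{m\le M}G_m\le2\Big)+o(1),$$
where the $G_m$ are independent standard normals. Choose $M$ so that this is eventually below $\delta/2$. Put
$$\varrho=\frac1{2M},\qquad E=\{x:\nu\{w\cdot x\ge1\}\ge\varrho\}.$$
For $x\notin E$, all draws satisfy $w\cdot x<1$ with probability at least $(1-\varrho)^M\ge1/2$. So $P(E^c)\le\delta$.

Let $x\in E$ and $|\tilde T(x)-\tilde T(x')|\le t$, where $t'=t\sqrt{2/\varrho}<1$. By (5) and Markov's inequality, neurons of total mass at least $\varrho/2$ have $w\cdot x\ge1$ and an activation that changes by at most $t'$. These neurons satisfy $|w\cdot(x-x')|\le t'$.

By (19), pairs of these neurons of total mass at least $\varrho^2/8$ also satisfy $|v|,|v'|\ge1/2$ and $|e\cdot e'|\le1-\gamma$. For any fixed pair with those two properties, $(v\cdot Z',v'\cdot Z')$ has density at most $C_\gamma$. So an independent input $X'$ satisfies both slab conditions with probability at most $C_\gamma t'^2$. Averaging over pairs gives
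$$\Pr\big(|\tilde T(x)-\tilde T(X')|\le t\big)\le C_\delta t^2\qquad(x\in E,\ t>0). \tag{20}$$
The case $t'\ge1$ is covered by enlarging $C_\delta$.

*Step 3: removing the smoothing.* Define the signed measure
$$\mathsf m_g(\cdot)=\mathbb E[(Y-\mathbb EY)1\{g\cdot\tilde T(X)\in\cdot\}],$$
and let $\mathsf m_g^E$ be its part coming from $X\in E$. Write $\|\cdot\|$ for the total variation norm and $\varphi_\varsigma$ for the $\mathcal N(0,\varsigma^2)$ density. By (20),
$$\mathbb E_g|\widehat{\mathsf m^E_g}(\omega)|^2\le4\,\mathbb E\big[1_E(X)e^{-\omega^2|\tilde T(X)-\tilde T(X')|^2/2}\big]\le\min\{4,\,C_\delta/\omega^2\}.$$
By Plancherel's theorem, $\mathsf m_g^E$ has a square-integrable density for almost every $g$, and
$$\mathbb E_g\int(\mathsf m_g^E-\mathsf m_g^E*\varphi_\varsigma)^2\le C_\delta\int(1-e^{-\varsigma^2\omega^2/2})^2\,\frac{d\omega}{\omega^2}\le C_\delta\varsigma.$$
Use Cauchy–Schwarz on $[-L,L]$, and $\mathbb E(g\cdot\tilde T)^2\le C$ outside it. For $\varsigma\le1$ this gives
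$$\mathbb E_g\|\mathsf m_g\|\le\mathbb E_g\|\mathsf m_g*\varphi_\varsigma\|+4\delta+C_\delta\sqrt{L\varsigma}+C/L^2.$$
The first term tends to zero by (6) and Pinsker's inequality. Let $\varsigma\to0$, then $L\to\infty$, then $\delta\to0$. We get $\mathbb E_g\|\mathsf m_g\|\to0$.

Bounding relative entropy by $\chi^2$-divergence gives $I(g\cdot\tilde T;Y)\le2\|\mathsf m_g\|/\operatorname{Var}Y$. Hence $SI_0^P(T;Y)\to0$. □

### A.7 Proof of Theorem 3

Put $\epsilon=1-1/\alpha$. For $\alpha\ge2$, the claim follows from Theorem 2(a) and $SI^Q_\tau\le\log2$. So let $1<\alpha<2$. Constants without subscripts below do not depend on $\alpha$.

We construct a competitor that spreads the signal over subsidized neurons. Let $L=\epsilon^{-1/2}$, $u=u_*/L$ and $b_i=h_0(s_i,y_i)$. The whole index set is flat w.h.p., and $|b|=(\sigma+o(1))\sqrt n$.

Apply Lemma 2 to $(b,u)$ and to $(-b,-u)$, obtaining $\Delta^+$ and $\Delta^-$. Take $L$ times the difference of the two neuron mixtures. Since $\Psi_0(x)-\Psi_0(-x)=x$, (T1) gives a network $\tilde f$ with
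$$\tilde f(x_i)=f^*(s_i)+L(\Delta^+_i-\Delta^-_i),\qquad\tilde R\le2L\sqrt{1+|u_*|^2/L^2}.$$
Lemma 2 gives $P_n(\tilde f-f^*)^2\le C_\delta L^2d/n=o(\lambda)$, and
$$P_n\big(h_0(\tilde f-f^*)\big)\ge2L\lambda_c\Big(1-\frac{K^2|u_*|^2}{2L^2}-\frac\delta\kappa-o(1)\Big).$$
Use $\ell''\le1/4$ and let $\delta\to0$. We obtain
$$\frac{J-P_n\ell(Yf^*)}{\lambda}\le2L\epsilon+\frac CL+o(1)\le C\sqrt\epsilon+o(1).$$
By (17), the trained network therefore satisfies, w.h.p.,
$$R\le C/\sqrt\epsilon,\qquad\|U\|_F^2\le C\sqrt\epsilon.$$
The first bound and Theorem 1 give $SI^Q_\tau\ge c_\tau\epsilon$.

For the other direction, $f(0,Z)$ is independent of $Y$. Hence
$$c\le\operatorname{Cov}_P(f,Y)\le\|f(S,Z)-f(0,Z)\|_2\le K\sqrt R\,\|U\|_F.$$
It follows that $\|U\|_F^2/R\le C\|U\|_F^4\le C\epsilon$. The upper bound of Theorem 1 gives $SI_\tau^Q\le C_\tau\epsilon$ w.h.p. □
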